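\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Random Pivoting in the Frobenius Norm: at what price?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A \in \R^{n \times n}$ be a positive semi-definite matrix whose entries are expensive to evaluate. The pivoting rules that are adapted to the Frobenius norm depend on the whole residual and appear to need all of $A$. We prove that the first $k$ pivots of randomly pivoted QR, or of randomly pivoted LU, can be drawn from their exact distribution with $\mathcal{O}(nk)$ evaluations in expectation. Up to a constant, this is the price of partial Cholesky. We then show that $\mathcal{O}(nr/\eps)$ evaluations suffice to find a rank $r$ matrix whose Frobenius error is within a factor $1+\eps$ of the optimum. This bound holds for all $n, r, \eps$, has no logarithmic factors and no lower order terms, and matches the lower bound of Musco-Woodruff up to a universal constant.
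\end{abstract}

\maketitle

\section{Introduction}
\subsection{Three ways of pivoting.} Let $A \in \R^{n \times n}$ be symmetric and positive semi-definite (psd), with eigenvalues $\lambda_1 \geq \dots \geq \lambda_n \geq 0$. We want to approximate $A$ by a matrix of low rank, and the cost of an algorithm is the number of entries of $A$ that it evaluates. If $[A]_r$ denotes a best rank $r$ approximation, then the benchmark in the Frobenius norm is
$$ \tau_r = \|A - [A]_r\|_F = \Big( \sum_{j > r} \lambda_j^2 \Big)^{1/2}.$$
A randomly pivoted factorization starts with the residual $R = A$ and repeatedly subtracts a random matrix of rank one, stopping if $R=0$. Writing $R_j$ for the $j$-th column of $R$, the three standard versions are as follows.
\begin{enumerate}
\item \textit{Cholesky} \cite{chen}. Fix $\beta \geq 0$, choose $i$ with probability proportional to $R_{ii}^{\beta}$, and subtract $R_i R_i^T/R_{ii}$.
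\item \textit{QR}, also called adaptive sampling \cite{drvw, dv, fkv}. Choose $j$ with probability $\|R_j\|^2/\|R\|_F^2$ and subtract $R_j R_j^T R/\|R_j\|^2$.
\item \textit{LU} \cite{gilles}. Choose $(i,j)$ with probability $R_{ij}^2/\|R\|_F^2$ and subtract $R_j e_i^T R/R_{ij}$.
\end{enumerate}
The first method looks only at the diagonal and at the pivot columns, so $k$ steps cost $(k+1)n$ entries. The probabilities in the other two depend on every entry of $A$.

\subsection{What the diagonal can do.} In the trace norm, Cholesky with $\beta = 1$ is close to optimal, by work of Chen-Epperly-Tropp-Webber \cite{chen} and Epperly \cite{epperly}. Steinerberger \cite{stein} took up the Frobenius norm and proved that a step with $\beta = 2$ shrinks $\|R\|_F^2$ by at least a factor $1-1/n$ in expectation. His argument shows that the pivot $i$ removes at least $\|R_i\|^4/R_{ii}^2$. The relevant quantity is therefore the norm of the column, and the diagonal entry is a proxy for it. He sets aside pivoting by column norms as too expensive, and proposes a rule that hedges against the proxy being wrong.

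The proxy can be very wrong, and the Cholesky update is itself an obstacle: it may take about $\sqrt{n}$ steps to get within a constant factor of $\tau_1$, whatever the pivots (see \S 2.3). This raises two questions. How many entries does it take to pivot by the true size of the residual, as QR and LU do? And how many does it take to get within $1+\eps$ of $\tau_r$ by any method?

\section{Results}
\subsection{Exact pivots.} For psd matrices, all three rules have the same price. Here and below, all implicit constants are universal.

\begin{thm} There is an algorithm that, given a psd matrix $A \in \R^{n \times n}$ and $k \leq n$, evaluates $\mathcal{O}(nk)$ entries in expectation and returns the first $k$ pivots of randomly pivoted QR, with exactly the correct joint distribution. The same is true for randomly pivoted LU.
\end{thm}

Reading the pivot columns already takes order $nk$ entries. Since the distribution is exact, everything that is known about the pivots of these two methods, such as the rates of Divan-Gilles \cite{divan}, applies without change. For LU, the pivot rows and columns determine the approximation. For QR one obtains the columns and thus an orthonormal basis $Q$ of their span, but not the exact factor $Q^TA$.

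The proof gives more: after the initial investment, one can draw a column with probability proportional to its squared distance from \textit{any} subspace of dimension at most $k$, at a cost of $\mathcal{O}(n)$ entries. This applies to volume sampling, the distribution on $k$-element sets $S$ that is proportional to $\det(A_S^T A_S)$, where $A_S \in \R^{n \times k}$ consists of the columns in $S$. Projecting $A$ onto such columns has an expected squared error of at most $(k+1)\tau_k^2$, see \cite{drvw}.

\begin{corollary}
If $A$ is psd of rank at least $k$ and $0 < \delta < 1$, then volume sampling can be carried out up to total variation distance $\delta$ with $\mathcal{O}(nk \log(2k/\delta))$ evaluations in expectation.
\end{corollary}

\subsection{Relative error.} The main result answers the second question.

\begin{thm} There is an algorithm that, given a psd matrix $A \in \R^{n \times n}$, a rank $1 \leq r \leq n$ and $0 < \eps \leq 1$, evaluates $\mathcal{O}(nr/\eps)$ entries and returns a psd matrix $\widehat{A}$ of rank at most $r$ such that, with probability at least $9/10$,
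$$ \|A - \widehat{A}\|_F^2 \leq (1+\eps) \|A - [A]_r\|_F^2.$$
\end{thm}

Musco-Woodruff \cite{musco} proved that every algorithm achieving this error with probability $2/3$ has to evaluate $\Omega(nr/\eps)$ entries, provided $r/\eps = o(n)$. Theorem 2 therefore determines the complexity of the problem up to a constant factor. The best earlier bound is due to Bakshi-Chepurko-Woodruff \cite{bakshi}. It is $nr/\eps$ times polylogarithmic factors, and their method also reads a submatrix of size polynomial in $r/\eps$, which is of lower order only when $n$ is large enough. Theorem 2 removes both losses. In particular, $o(n^2)$ entries suffice throughout the range $r/\eps = o(n)$.

These are statements about entry evaluations in exact arithmetic. We have not tried to make the constants small and make no claim about practical performance.

\subsection{Some examples.} Three examples show what has to be overcome.\\

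\textit{1. The update matters.} Let $A = I + \mathbf{1}\mathbf{1}^T$, an example of the type used by Wang-Zhang \cite{wang}. Then $\tau_1 = \sqrt{n-1}$. After any $k$ Cholesky steps, the nonzero part of the residual is $I_{n-k} + \mathbf{1}\mathbf{1}^T/(k+1)$, which has norm at least $(n-k)/(k+1)$. Every pivoting rule needs order $\sqrt{n}$ steps to reach an error of order $\tau_1$. A single QR step has error at most $2\sqrt{n}$.\\

\textit{2. The diagonal can be blind.} Take the identity matrix and fill a random principal $m \times m$ submatrix with ones, where $m$ is a large multiple of $\sqrt{n}$. Then $\tau_1^2 = n - m$, and missing the block costs $m^2$. Until the block is hit, all unused diagonal entries are equal, so every value of $\beta$ needs about $n/m$ steps to find it. The first QR pivot lies in the block with probability $m^2/(m^2 + n - m)$.\\

\textit{3. A cluster of eigenvalues.} Suppose $d \gg r$ eigenvalues are close to $\lambda_r$ and account for a fixed proportion of $\tau_r^2$. Theorem 2 requires us to select $r$ directions that are, on average, within about $\eps \tau_r^2/(r \lambda_r)$ of the best ones. With $nr/\eps$ entries, our estimate of any \textit{fixed} direction has an error of exactly this order. We cannot afford a union bound over the candidates, so the sampling will follow the current favorites.

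\subsection{Related results.}
Sampling a column of a psd matrix according to its squared norm is the subject of a recent paper of Bhattacharjee-Epperly-Musco-Tian \cite{bhat}. That is the first step of randomly pivoted QR, and rejection against the bound $A_{ij}^2 \leq A_{ii}A_{jj}$ should be credited to them. The later residuals of QR and LU are not psd and obey no such bound. The outline of Lemma 3 (sample $\sqrt{nr}$ rows and columns, then solve two regression problems) is that of Musco-Woodruff \cite{musco}. We replace their high probability estimates by a moment bound that loses no logarithm. Lemma 1 is the standard merge-and-reduce argument \cite{feldman} applied to a result of Cohen-Elder-Musco-Musco-Persu \cite{cohen}.

The proof of Theorem 2 borrows from online learning. Its halving schedule resembles the median elimination of Even-Dar-Mannor-Mansour \cite{even}. Lemma 6 uses the barrier of Batson-Spielman-Srivastava \cite{bss} in the mirror descent form of Allen-Zhu-Liao-Orecchia \cite{allen}; the scalar version was used by Audibert-Bubeck \cite{audibert} to remove a logarithm in the bandit problem. Capping and rounding are as in Warmuth-Kuzmin \cite{warmuth}, and the quadratic correction in Lemma 5 is in the spirit of \cite{cesa}.

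\section{Proofs}
We fix $r$ and write $\tau = \tau_r$. The notation $x \lesssim y$ means $x \leq Cy$ for a universal constant $C$. Projections are orthogonal, $\langle X, Y \rangle = \tr(X^TY)$, $\sym(X) = (X+X^T)/2$, and $X_+$ is the positive part of a symmetric matrix. An object is \textit{known} if it can be computed from the entries evaluated so far. We begin by evaluating the diagonal.

\subsection{Sampling from a residual.} The first step is a coarse Cholesky approximation.

\begin{lemma}
With $\mathcal{O}(nr)$ evaluations one can compute a matrix $L$ of rank $\mathcal{O}(r)$ such that $E = A - L$ satisfies $0 \preceq E \preceq A$ and $\tr E \lesssim \sqrt{n} \, \tau$.
\end{lemma}
\begin{proof}
Write $A$ as the Gram matrix of vectors $x_1, \dots, x_n$. For a subfamily with weights $\omega_i \geq 0$, the cost of a subspace $\mathcal{U}$ of dimension at most $r$ is $\sum_i \omega_i \dist(x_i, \mathcal{U})^2$. We use the following deterministic result from \cite{cohen}. For $0 < \gamma \leq 1/2$, any weighted family can be reweighted so that at most $C_0 r/\gamma^2$ weights are nonzero and, for some $c \geq 0$ independent of $\mathcal{U}$, the new cost plus $c$ is within a factor $1 \pm \gamma$ of the old cost for all $\mathcal{U}$. This conclusion is invariant under isometries, so the new weights can be computed from the Gram matrix of the family.

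Start with all weights equal to 1. In stage $\ell = 1, 2, \dots$, let $n_\ell$ be the number of surviving vectors, $\gamma_\ell = 1/(2\ell^2)$ and $b_\ell = \lceil C_0 r/\gamma_\ell^2 \rceil$. If $n_\ell \geq 2 b_\ell$, split the survivors into groups of size between $2b_\ell$ and $4 b_\ell$ and reweight each group with accuracy $\gamma_\ell$. Then $n_{\ell+1} \leq n_\ell/2$. If $n_\ell < 2b_\ell$, reweight all survivors together with accuracy $1/2$ and stop. The number of evaluations is at most
$$ \sum_{\ell} 4 b_\ell n_\ell \lesssim nr \sum_{\ell} \ell^4 2^{-\ell} \lesssim nr,$$
and we are left with a set $S$ of $\mathcal{O}(r)$ vectors.

The products $\prod (1 \pm \gamma_\ell)$ converge to positive limits. A minimizer of the final cost therefore minimizes the original cost up to a constant factor, and it can be chosen inside the span of $S$. Let $L$ be the partial Cholesky approximation with pivots $S$, which costs another $\mathcal{O}(nr)$ entries. Then $E$ is the Gram matrix of the components of the $x_i$ orthogonal to that span. Hence $0 \preceq E \preceq A$ and $\tr E \lesssim \sum_{j > r} \lambda_j \leq \sqrt{n} \, \tau$.
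\end{proof}

If $\tr E = 0$, then $A = L$ is known and all our claims are trivial. From now on $\tr E > 0$, and thus $\tau > 0$. A general residual $A - B$ is not psd, but it differs from the psd matrix $E$ by a known matrix. This is enough for rejection sampling.

\begin{lemma}
Let $B$ be a known matrix of rank at most $r$. There is a known number $w \lesssim n \|A - B\|_F^2$ and a random experiment, called a trial, that evaluates one entry, returns each pair $(i,j)$ with probability $(A-B)_{ij}^2/w$, and fails otherwise.
\end{lemma}
\begin{proof}
Since $A - B = (L - B) + E$ and $E$ is psd,
$$ (A-B)_{ij}^2 \leq w_{ij} := 2 (L-B)_{ij}^2 + 2 E_{ii} E_{jj}.$$
The numbers $w_{ij}$ are known; let $w$ be their sum. Propose $(i,j)$ with probability $w_{ij}/w$, evaluate $A_{ij}$, and accept with probability $(A-B)_{ij}^2/w_{ij}$. Using $\|E\|_F \leq \tr E$, Lemma 1 and $\tau \leq \|A-B\|_F$,
\[ w = 2\|L-B\|_F^2 + 2 (\tr E)^2 \leq 4 \|A-B\|_F^2 + 6 (\tr E)^2 \lesssim n \|A-B\|_F^2. \qedhere \]
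\end{proof}

\subsection{A constant factor.} We need a result of Chkifa-Dolbeault \cite{chkifa} on least squares (see also Chen-Price \cite{price}). Given a subspace $\mathcal{U} \subset \R^s$ of dimension at most $r$, one can draw a random set of $\mathcal{O}(r)$ coordinates and a linear map $y \mapsto \widehat{y} \in \mathcal{U}$ that uses only these coordinates, such that
\begin{equation} \label{eq:reg}
\E \|y - \widehat{y}\|^2 \lesssim \dist(y, \mathcal{U})^2 \qquad \mbox{for every}~ y \in \R^s.
\end{equation}

\begin{lemma}
With $\mathcal{O}(nr)$ evaluations one can compute a random symmetric matrix $B$ of rank at most $r$ such that $\E \|A - B\|_F^2 \lesssim \tau^2$.
\end{lemma}
\begin{proof}
Let $s = \lceil \sqrt{nr} \rceil$, $p_i = E_{ii}/\tr E$ and $\rho = (\tr E)/s$. By Lemma 1, $r \rho^2 \lesssim \tau^2$. Let $S_1, S_2 \in \R^{n \times s}$ have independent columns, each equal to $e_i/\sqrt{s p_i}$ with probability $p_i$. Decompose $E = K^T K + E'$, where $K \in \R^{r \times n}$ and $K^TK = [E]_r$. Since $0 \preceq E \preceq A$, we have $\|E'\|_F \leq \tau$. The columns of $K$ and $E'$ with $p_i = 0$ vanish, so
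\begin{equation} \label{eq:tail}
\E \|S_1^T E' S_2\|_F^2 = \E \|E' S_2\|_F^2 = \|E'\|_F^2 \leq \tau^2.
\end{equation}

We first compare $\Lambda = KK^T$ with $\Lambda_j = K S_j S_j^T K^T$. The latter has mean $\Lambda$ and is a sum of independent psd matrices of norm at most $\rho$, because $\|Ke_i\|^2 \leq E_{ii}$. We recall two facts from Tropp \cite{tropp}. For independent symmetric $X_t$ and fixed symmetric $H$,
$$ \E \tr \exp\Big(H + \sum_t X_t\Big) \leq \tr \exp \Big(H + \sum_t \log \E e^{X_t}\Big),$$
and $\log \E e^{\theta X} \preceq (e^{\theta} - 1) \E X$ if $0 \preceq X \preceq I$ and $\theta \in \R$. With $\theta = \mp 1$ they give
$$ \E \tr \exp\Big( \frac{\Lambda/2 - \Lambda_j}{\rho} \Big) \leq r \qquad \mbox{and} \qquad \E \tr \exp\Big( \frac{\Lambda_j - 2\Lambda}{\rho} \Big) \leq r.$$
Let $D$ be the sum of the four matrices $(\Lambda - 2\Lambda_j)_+$ and $(\Lambda_j - 2 \Lambda)_+$, $j=1,2$. Since $x_+^2 \leq e^x$,
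$$ \Lambda \preceq 2 \Lambda_j + D, \qquad \Lambda_j \preceq 2 \Lambda + D, \qquad \E \|D\|_F^2 \lesssim r\rho^2 \lesssim \tau^2.$$

Now let $Y$ be any matrix with $YY^T \preceq 2 \Lambda + D$. Pairing this inequality with $YY^T$ and solving the resulting quadratic inequality gives $\|YY^T\|_F \leq \sqrt{2} \|K^TY\|_F + \|D\|_F$. Pairing $\Lambda \preceq 2\Lambda_j + D$ with $YY^T$ gives
$$ \|K^T Y\|_F^2 \leq 2 \|S_j^T K^T Y\|_F^2 + \|D\|_F \|YY^T\|_F.$$
Together, these imply $\|K^T Y\|_F \lesssim \|S_j^T K^T Y\|_F + \|D\|_F$. We use this with $j=1$, $Y = K S_2 P$ and with $j=2$, $Y = K P'$, where $P$ and $P'$ are projections. Replacing $K^TK$ by $E - E'$, we obtain, simultaneously for all $P$ and $P'$,
\begin{equation} \label{eq:transfer}
\|E S_2 P\|_F \lesssim \|S_1^T E S_2 P\|_F + \xi, \qquad \|E P'\|_F \lesssim \|S_2^T E P'\|_F + \xi.
\end{equation}
Here $\xi = \|D\|_F + \|E'\|_F + \|E'S_2\|_F + \|S_1^T E' S_2\|_F$, and $\E \xi^2 \lesssim \tau^2$ by \eqref{eq:tail}.

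The algorithm evaluates the $s^2 \lesssim nr$ entries of $S_1^T E S_2$ and takes for $I-P$ the projection onto the $r$ leading right singular vectors. Then $\|S_1^T E S_2 P\|_F \leq \|S_1^T E' S_2\|_F$, so the matrix $F = ES_2$ satisfies $\|FP\|_F \lesssim \xi$. Applying \eqref{eq:reg} to all rows of $F$, with the same coordinates, takes $\mathcal{O}(r)$ columns of $F$. It yields $\widehat{F}$ of rank at most $r$ with $\E\|F - \widehat{F}\|_F^2 \lesssim \tau^2$. Let $I - P'$ project onto the range of $\widehat{F}$. Then
$$\|S_2^T E P'\|_F = \|P'F\|_F \leq \|F - \widehat{F}\|_F,$$
and \eqref{eq:transfer} shows $\E \|EP'\|_F^2 \lesssim \tau^2$. Applying \eqref{eq:reg} to the rows of $E$ takes another $\mathcal{O}(r)$ columns and yields $\widehat{E}$ with $\E\|E - \widehat{E}\|_F^2 \lesssim \tau^2$. Finally, let $B$ be a symmetric matrix of rank at most $r$ closest to $L + \widehat{E}$. Comparing with $[A]_r$ gives $\|A - B\|_F \leq \tau + 2\|E - \widehat{E}\|_F$.
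\end{proof}

\subsection{Proof of Theorem 1.}
\begin{proof}
Take $r = k$. In randomly pivoted LU, the current approximation is a known matrix of rank less than $k$. We repeat the trial of Lemma 2 until it succeeds, which takes $\mathcal{O}(n)$ trials in expectation and produces a pivot with the correct distribution. We then evaluate its row and column.

In randomly pivoted QR, the residual is $PA$, where $I - P$ projects onto the span of the previous pivot columns. The approximation $(I-P)A$ is not known, so Lemma 2 does not apply to it. Instead we compute $B$ from Lemma 3, once, and use the trials for $N = A - B$. Let $P$ be any known projection whose kernel has dimension at most $k$, and put $b = \|PB\|_F^2$. Consider the following attempt.

With probability $b/(b+w)$, propose $j$ with probability $\|PB_j\|^2/b$. Otherwise perform a trial and, if it returns $(i,j)$, propose $j$. The index $j$ is thus proposed with probability $(\|PB_j\|^2 + \|N_j\|^2)/(b+w)$. If this happens, evaluate the column $A_j$ and accept with probability
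$$ \frac{\|PA_j\|^2}{2 \|PB_j\|^2 + 2\|N_j\|^2} \leq 1.$$
An attempt outputs $j$ with probability $\|PA_j\|^2/(2b+2w)$. The first output therefore has the desired distribution, whatever $B$ is. The expected cost of an attempt is at most $(w + nb + n\|N\|_F^2)/(b+w)$. By Wald's identity, the expected cost up to the first output is at most
$$ 2 \, \frac{w + nb + n \|N\|_F^2}{\|PA\|_F^2} \lesssim n \Big( 1 + \frac{\|N\|_F^2}{\tau^2} \Big),$$
where we used $w \lesssim n\|N\|_F^2$, $b \leq 2\|PA\|_F^2 + 2\|N\|_F^2$ and $\|PA\|_F \geq \tau$. This bound does not depend on $P$, and its expectation is $\mathcal{O}(n)$ by Lemma 3.
\end{proof}

\textbf{Remark.} The arithmetic can also be kept at $n (k \log n)^{\mathcal{O}(1)}$. The groups in Lemma 1 have size $\mathcal{O}(k \log^4 n)$. A proposal in Lemma 2 can be drawn in $\mathcal{O}(k^2 \log n)$ operations from a binary tree of partial Gram matrices of the factors of $L-B$. In Lemma 3, the leading singular vectors can be replaced by the $2k+1$ vectors of a Gaussian range finder \cite{halko}, which loses a factor 2 in the expected squared error.

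\subsection{Proof of the Corollary.}
\begin{proof}
Start from the $k$ pivots of randomly pivoted QR. By Deshpande-Vempala \cite{dv}, the law of this set is at most $k!$ times the law of volume sampling, so the relative entropy is at most $\log k!$. Now run the down-up walk: delete a uniformly random element, and add $j$ with probability proportional to the squared distance of $A_j$ from the span of the remaining $k-1$ columns. By the previous proof, a step costs $\mathcal{O}(n)$ entries in expectation. Volume sampling is strongly Rayleigh \cite{anari}, hence strongly log-concave. Cryan-Guo-Mousa \cite{cryan} proved that, for such a distribution, each step multiplies the relative entropy by at most $1 - 1/k$. By Pinsker's inequality, $\mathcal{O}(k \log(2k/\delta))$ steps suffice.
\end{proof}

\subsection{Estimating a compression.} We turn to Theorem 2. From now on we assume that we know a symmetric matrix $B$ of rank at most $r$ and a number $\eta$ such that
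$$ N = A - B \qquad \mbox{satisfies} \qquad \|N\|_F \leq \eta.$$
Then $\tau \leq \eta$, and the trials for $N$ have $w \lesssim n \eta^2$.

Unbiased estimates require exact sampling probabilities, although $\|N\|_F$ is not known. We get around this as follows. Given $m > 0$ and a known vector $\pi \geq 0$, set
\begin{equation} \label{eq:q}
q_i = m \Big( \pi_i + \frac{\|N_i\|^2}{\eta^2} \Big)
\end{equation}
and fix an integer $T \geq m (\|\pi\|_1 + w/\eta^2)$. A \textit{round} does one of the following. With probability $m\pi_i/T$, it returns $i$. With probability $mw/(T\eta^2)$, it performs a trial and returns the row index if the trial succeeds. In all other cases it returns nothing. Thus $i$ is returned with probability exactly $q_i/T$. In that case we evaluate the $i$-th row of $A$, after which $N_i$ and $q_i$ are known. The expected cost of $T$ rounds is at most
$$ mw/\eta^2 + n \sum_i q_i \lesssim nm (1 + \|\pi\|_1).$$

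Let $\Omega$ be the sum of $e_i e_i^T/q_i$ over the indices returned in $T$ independent rounds. For fixed vectors $y_i$ that vanish when $q_i = 0$, adding the variances of the rounds gives
\begin{equation} \label{eq:var}
\E \Big\| \sum_i (\Omega_{ii} - 1) y_i \Big\|^2 \leq \sum_{i : q_i > 0} \frac{\|y_i\|^2}{q_i}.
\end{equation}
With $y_i = x_i N_i$, this shows that for every fixed $x \in \R^n$,
\begin{equation} \label{eq:col}
\E \| N (\Omega - I) x\|^2 \leq \frac{\eta^2}{m} \|x\|^2.
\end{equation}

We identify a subspace of dimension $d$ with a matrix $V \in \R^{n \times d}$ whose columns form an orthonormal basis of it. The rows of $V$ are $v_1^T, \dots, v_n^T$, and $\lambda_1(V) \geq \lambda_2(V) \geq \dots$ are the eigenvalues of $V^T A V$. By interlacing, $\lambda_a(V) \leq \lambda_a$, and $\lambda_a(V)$ can only increase when $V$ is enlarged.

\begin{lemma}
Let $V$ be a known subspace of dimension $d$. With $\mathcal{O}(nm)$ evaluations in expectation one can compute a symmetric matrix $V^TAV + Z$ such that
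$$ \E \|Zx\|^2 \leq \frac{d \eta^2}{m^2} \|x\|^2 \qquad \mbox{for every fixed}~x \in \R^d.$$
\end{lemma}
\begin{proof}
Take $\pi_i = \|v_i\|^2/d$ and two independent copies $\Omega, \Omega'$. Since $N$ is symmetric, we can compute
$$ V^T (B + \Omega N + N \Omega' - \Omega N \Omega') V = V^TAV - Z_0, \qquad Z_0 = V^T (\Omega - I) N (\Omega' - I) V.$$
By \eqref{eq:var}, $\E \|V^T(\Omega - I) y\|^2 \leq (d/m) \|y\|^2$ for fixed $y$. Combining this with \eqref{eq:col} for $\Omega'$ proves the bound for $Z_0$. As $Z_0^T$ has the same law as $Z_0$, it also holds for $Z = -\sym(Z_0)$.
\end{proof}

\subsection{A barrier inequality.} Lemma 4 controls fixed directions. It says little about directions that are chosen because their estimate is large. The next inequality deals with those. It does not require the perturbation to be small relative to $M$.

\begin{lemma}
Let $M \succ 0$ and $\delta > 0$. Suppose the vectors $g, h$ satisfy
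$$ \|g\|^2 \leq \frac{\delta}{16}, \qquad \|M^{-1} g\|^2 \leq \frac{1}{16 \delta}, \qquad \|h\|^2 \leq \delta.$$
Then $M' = M - g h^T - h g^T + hh^T$ is positive definite and
$$ \tr (M')^{-1} \leq \tr M^{-1} + 2 g^T M^{-2} h + \|h\|^2/\delta^2.$$
\end{lemma}
\begin{proof}
We abbreviate
\begin{align*}
a &= g^T M^{-1} g, & p &= g^T M^{-1} h, & x &= h^T M^{-1} h,\\
b &= g^T M^{-2} g, & z &= g^T M^{-2} h, & y &= h^T M^{-2} h.
\end{align*}
By Cauchy-Schwarz, $a \leq 1/16$, $p^2 \leq ax$, $z^2 \leq by$ and $x \leq \|h\| \sqrt{y}$. We have
$$M' = M - gg^T + (h-g)(h-g)^T \succeq M - gg^T \succ 0.$$
The formulas for the determinant and the inverse of a rank two update give
$$ \Delta := \frac{\det M'}{\det M} = (1-p)^2 + (1-a)x, \qquad \Delta \geq \frac{\det (M - gg^T)}{\det M} = 1-a,$$
and
$$ \tr (M')^{-1} - \tr M^{-1} = \frac{-(1-a) y + 2(1-p) z + bx}{\Delta}.$$
Now $1 - p - \Delta = p - (p^2 + (1-a)x)$, and the term in parentheses lies in $[0,x]$. Therefore
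$$ \Delta \big( \tr (M')^{-1} - \tr M^{-1} - 2z \big) \leq -(1-a) y + bx + 2|zp| + 2|z|x.$$
We have $2|zp| \leq ay + bx$ and $2|z|x \leq 2 \sqrt{b} \, \|h\| \, y \leq y/2$. The right-hand side is thus at most
$$ - \frac{3}{8} y + 2 b \|h\| \sqrt{y} \leq \frac{8}{3} b^2 \|h\|^2 \leq \frac{\|h\|^2}{96 \delta^2}.$$
Dividing by $\Delta \geq 15/16$ completes the proof.
\end{proof}

\subsection{Choosing among close eigenvalues.} We can now find $r$ nearly optimal directions in $V$ while losing, per direction, only the error that Lemma 4 makes on a fixed vector.

\begin{lemma}
Let $V$ be a known subspace of dimension $d$, where $r < d \leq 2k$. With $\mathcal{O}(nk)$ evaluations in expectation one can compute a subspace $V' \subset V$ of dimension $r$ such that
$$ \E \sum_{a=1}^{r} \big( \lambda_a(V) - \lambda_a(V') \big) \leq \frac{9 r \eta \sqrt{d}}{k}.$$
\end{lemma}
\begin{proof}
\textit{A first estimate.} Let $G = V^TAV$ and let $U$ be the projection onto $r$ leading eigenvectors of $G$. Draw $\Omega$ with $m = k$ and $\pi = 0$. The matrix $F = N \Omega V$ is then known, and by \eqref{eq:col} the error $Y = NV - F$ satisfies
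\begin{equation} \label{eq:Y}
\E\, Y^T Y \preceq \frac{\eta^2}{k} I.
\end{equation}
Since $d \leq 2k$, this implies $\E \|F\|_F^2 \lesssim \eta^2$. Denote the rows of $F$ and $Y$ by $f_i^T$ and $y_i^T$, so that $y_i = V^T N_i - f_i$. Then
$$ G = G_0 + \sum_i \sym(v_i y_i^T), \qquad \mbox{where} \quad G_0 = V^TBV + \sym(V^TF) \quad \mbox{is known}.$$

\textit{The iteration.} Define positive numbers $\delta, \alpha, \kappa$ by
$$ \delta^2 = \frac{8 d \eta^2}{k^2}, \qquad \alpha^2 = \frac{r \delta^2}{d}, \qquad \kappa^2 = \frac{k \delta}{16 d}.$$
Fix an integer $T \geq k(2 + (\|F\|_F^2 + w)/\eta^2)$ and start from $M_0' = \delta I \in \R^{d \times d}$. For $s = 1, \dots, T$ we perform two steps.

(i) Let $M_s$ arise from $M_{s-1}' - G_0/T + \nu_s I$ by raising all eigenvalues below $\alpha$ to $\alpha$. The number $\nu_s \in \R$ is chosen so that $X_s = \alpha^2 M_s^{-2}$ has trace $r$. This is possible because the trace moves continuously from $d$ to $0$ as $\nu_s$ runs through $\R$. Note that $0 \preceq X_s \preceq I$.

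(ii) Perform one round with $m = k$ and
$$ \pi_i = \frac{\|v_i\|^2}{d} + \frac{v_i^T X_s v_i}{r} + \frac{\|f_i\|^2}{\eta^2}.$$
If it returns $i$, put $g = \kappa v_i/\sqrt{q_i}$ and $h = y_i/(2 \kappa \sqrt{q_i})$. Otherwise put $g = h = 0$. Set
$$M_s' = M_s - gh^T - hg^T + hh^T.$$

In every round $\|\pi\|_1 = 2 + \|F\|_F^2/\eta^2$, so the expected total cost is $\mathcal{O}(nk)$. By \eqref{eq:q} and $\|y_i\|^2 \leq 2\|N_i\|^2 + 2\|f_i\|^2$,
$$ \|g\|^2 \leq \frac{\kappa^2 d}{k} = \frac{\delta}{16}, \qquad \|M_s^{-1} g\|^2 \leq \frac{\kappa^2 r}{\alpha^2 k} = \frac{1}{16\delta}, \qquad \|h\|^2 \leq \frac{\eta^2}{2 \kappa^2 k} = \delta.$$
Hence Lemma 5 always applies, and $M_s' \succ 0$.

\textit{The potential.} The function $\Psi(M) = \alpha^2 \tr M^{-1} + \langle U, M \rangle$ is nonnegative and convex on positive definite matrices, and its gradient at $M_s$ is $U - X_s$. In step (i),
$$M_s - M_{s-1}' = -G_0/T + \nu_s I + D_s, \qquad \mbox{where} \quad D_s \succeq 0, \quad X_s D_s = D_s.$$
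We have $\langle U - X_s, I \rangle = 0$ and $\langle U - X_s, D_s \rangle = \langle U - I, D_s \rangle \leq 0$. By convexity,
\begin{equation} \label{eq:one}
\Psi(M_s) - \Psi(M_{s-1}') \leq \langle U - X_s, M_s - M_{s-1}' \rangle \leq \frac{1}{T} \langle G_0, X_s - U \rangle.
\end{equation}
In step (ii), Lemma 5 gives
\begin{equation} \label{eq:two}
\Psi(M_s') - \Psi(M_s) \leq \langle gh^T + hg^T, X_s - U \rangle + \Big\langle hh^T, U + \frac{r}{d} I \Big\rangle.
\end{equation}
Conditionally on $\Omega$ and the earlier rounds, $gh^T + hg^T$ has mean $(G - G_0)/T$ and $hh^T$ has mean $Y^TY/(4 \kappa^2 T)$. Let $\overline{X}$ be the average of $X_1, \dots, X_T$. We sum \eqref{eq:one} and \eqref{eq:two} over $s$, take expectations, and use $\Psi(\delta I) = 2r\delta$ together with \eqref{eq:Y}. This gives
$$ \E \langle G, U - \overline{X} \rangle \leq 2 r \delta + \frac{1}{4\kappa^2} \cdot \frac{2r\eta^2}{k} = 3 r \delta \leq \frac{9 r \eta \sqrt{d}}{k}.$$

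\textit{Rounding.} The eigenvalues of $\overline{X}$ lie in $[0,1]$ and sum to $r$, so $\overline{X}$ is a convex combination of projections of rank $r$. Choose one of them, $X$, at random according to its weight, and let $V'$ be the range of $VX$. Then $\sum_{a \leq r} \lambda_a(V') = \langle G, X \rangle$ has conditional mean $\langle G, \overline{X} \rangle$, while $\sum_{a \leq r} \lambda_a(V) = \langle G, U \rangle$.
\end{proof}

\subsection{Proof of Theorem 2.}
\begin{proof}
We will find a subspace $W$ of dimension at most $5r$ that contains a good approximation. One part of $W$ is found by repeated halving and captures the eigenvalues well above $\lambda_r$. The other part comes from Lemma 6 and accounts for the rest.\\

\textit{1. Setup.} Compute $B$ from Lemma 3 and put $N = A-B$. Let $\chi$ be the number of trials up to the first success and set $\eta^2 = 100 w/\chi$. The variable $\chi$ is geometric with mean $w/\|N\|_F^2 \lesssim n$. By Markov's inequality and a union bound, $\|N\|_F \leq \eta \leq 100 \|N\|_F$ with probability at least $0.98$. Hence, with probability at least $0.97$,
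\begin{equation} \label{eq:good}
\|N\|_F \leq \eta \lesssim \tau.
\end{equation}
On this event $\chi \lesssim n$, and we condition on such an outcome. Let $k = 2^{J+1} r$ for an integer $J \geq 1$. We will use $\mathcal{O}(nk)$ further evaluations in expectation to achieve
\begin{equation} \label{eq:goal}
\E \|A - \widehat{A}\|_F^2 - \tau^2 \lesssim r \eta^2/k.
\end{equation}
This suffices. Indeed, $\|A - \widehat{A}\|_F^2 - \tau^2 \geq 0$, so we may take $k$ comparable to a large multiple of $r/\eps$, abort after a large multiple of $nk$ evaluations, and apply Markov's inequality to both the error and the cost. If $n \leq 2k$, we simply read all of $A$, so assume $n > 2k$.\\

\textit{2. Halving.} Use Lemma 2 to draw $k$ independent indices $j$ with probabilities $p_j = \|N_j\|^2/\|N\|_F^2$. Let $V_0$ be a subspace of dimension $2k$ that contains these columns $N_j$ and the range of $B$. As in \cite{drvw, fkv}, for fixed $x$ the average of the $k$ vectors $Bx + x_j N_j/p_j$ lies in $V_0$, has mean $Ax$, and has variance at most $\eta^2 \|x\|^2/k$. Applied to $r$ leading eigenvectors of $A$, this shows
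$$\E \|(I - V_0V_0^T) [A]_r\|_F^2 \leq r\eta^2/k.$$

For $0 \leq \ell < J$, suppose $V_\ell$ has dimension $d_\ell = 2^{1-\ell} k \geq 8r$ and let $G_\ell = V_\ell^T A V_\ell$. Compute $G_\ell + Z_\ell$ from Lemma 4 with $m = 2^{-\ell/4} k$. Let $V_{\ell+1} \subset V_\ell$ correspond to the $d_\ell/2$ eigenvalues of this matrix that are largest in modulus, and let $t_\ell$ be the largest modulus among the discarded eigenvalues. The expected total cost is $\mathcal{O}(nk)$, and $V_J$ has dimension $4r$.

With $U_\ell$ denoting the projection onto $r$ leading eigenvectors of $G_\ell$, we collect all errors in
$$ \zeta^2 = \frac{\|(I - V_0V_0^T) [A]_r\|_F^2}{r} + \sum_{\ell < J} \Big( \frac{\|Z_\ell U_\ell\|_F^2}{r} + \frac{\|Z_\ell\|_F^2}{d_\ell} \Big).$$
By Lemma 4, the $\ell$-th term has expectation at most $2^{2 - \ell/2} \eta^2/k$. Thus
\begin{equation} \label{eq:zeta}
\E \zeta^2 \lesssim \eta^2/k.
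\end{equation}
The $(d_\ell/4+1)$-th singular value of $Z_\ell$ is at most $2\zeta$. Weyl's inequality and interlacing give $t_\ell \leq \lambda_{d_\ell/4 + 1} + 2 \zeta$. Since $d_\ell/4 - r \geq d_\ell/8$, we have $\lambda_{d_\ell/4+1}^2 \leq 8\tau^2/d_\ell$, and so
\begin{equation} \label{eq:t}
t_\ell \leq \lambda_r + 2\zeta \qquad \mbox{and} \qquad t_\ell \sqrt{d_\ell} \lesssim \eta + \zeta \sqrt{k}.
\end{equation}

\vspace{5pt}
\textit{3. Large eigenvalues survive.} For $\theta \geq 0$, let $\phi_\theta(x) = (x - \theta)_+^2$. We claim that, for every outcome and every $0 \leq \ell \leq J$,
\begin{equation} \label{eq:survive}
\sum_{a \leq r} \big[ \phi_\theta(\lambda_a) - \phi_\theta(\lambda_a(V_\ell)) \big] \leq 8 r \zeta^2 \qquad \mbox{if}~ \theta \geq 2 t_j ~\mbox{for all}~ j < \ell.
\end{equation}
Let $G$ be psd with eigenvalues $\mu_1 \geq \mu_2 \geq \dots$ and orthonormal eigenvectors $u_a$. Let $H$ be the sum of $\mu_a u_a u_a^T$ over those $a \leq r$ with $\mu_a > \theta$. For a projection $P$, the eigenvalues $\mu_a'$ of $PGP$ lie between those of $PHP$ and those of $G$. Since $\phi_\theta(x) - \phi_\theta(x') \leq x^2 - x'^2$ for $0 \leq x' \leq x$, and since the terms with $\mu_a \leq \theta$ vanish,
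\begin{equation} \label{eq:step}
\sum_{a \leq r} \big[ \phi_\theta(\mu_a) - \phi_\theta(\mu_a') \big] \leq \|H\|_F^2 - \|PHP\|_F^2 \leq 2 \|(I-P)H\|_F^2.
\end{equation}
In passing from $\R^n$ to $V_0$, the right-hand side is at most $2\|(I - V_0V_0^T)[A]_r\|_F^2$. In passing from $V_j$ to $V_{j+1}$, we have $G = G_j$, and $P$ commutes with $G_j + Z_j$. Therefore
$$ \mu_a \|(I-P) u_a\| \leq \|(I-P)(G_j + Z_j) u_a\| + \|Z_j u_a\| \leq t_j \|(I-P)u_a\| + \|Z_j u_a\|.$$
If $\mu_a > \theta \geq 2t_j$, this gives $\mu_a \|(I-P)u_a\| \leq 2 \|Z_j u_a\|$, so the right-hand side of \eqref{eq:step} is at most $8\|Z_j U_j\|_F^2$. Summing over the steps proves \eqref{eq:survive}.\\

\textit{4. The critical scale.} Let $t = \max_{\ell < J} t_\ell$ and let $\ell_*$ be the first index with $t_{\ell_*} \geq t/8$. Both are known. Write $V_* = V_{\ell_*}$ and $d_* = d_{\ell_*}$. We claim that
\begin{equation} \label{eq:linear}
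t \sum_{a \leq r} \big( \lambda_a - \lambda_a(V_*) \big) \lesssim r \zeta^2.
\end{equation}
We may assume $t > 0$. By the choice of $\ell_*$, inequality \eqref{eq:survive} holds for $V_*$ with $\theta = t/4$. If $\lambda_a \geq t/2$, then convexity of $\phi_\theta$ and $\phi_\theta(0) = 0$ give
$$ \phi_\theta(\lambda_a) - \phi_\theta(\lambda_a(V_*)) \geq \frac{\phi_\theta(\lambda_a)}{\lambda_a} \big(\lambda_a - \lambda_a(V_*)\big) \geq \frac{t}{8} \big(\lambda_a - \lambda_a(V_*)\big).$$
If $\lambda_a < t/2$ and $a \leq r$, then \eqref{eq:t} forces $t \leq 4 \zeta$, and hence $t \lambda_a \leq 8 \zeta^2$. This proves \eqref{eq:linear}.

Apply Lemma 6 to $V_*$, with fresh randomness, to obtain $V'$. By \eqref{eq:linear}, \eqref{eq:t} and \eqref{eq:zeta},
\begin{equation} \label{eq:Vprime}
\E \Big[ t \sum_{a \leq r} \big(\lambda_a - \lambda_a(V')\big) \Big] \lesssim r \, \E \zeta^2 + \frac{r \eta}{k} \, \E \big[ t \sqrt{d_*} \big] \lesssim \frac{r\eta^2}{k}.
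\end{equation}
Let $W$ be the span of $V_J$ and $V'$. The function $x^2 - \phi_{2t}(x)$ is $4t$-Lipschitz on $[0,\infty)$, and $\lambda_a(W)$ is at least as large as both $\lambda_a(V_J)$ and $\lambda_a(V')$. Therefore
$$ \lambda_a^2 - \lambda_a(W)^2 \leq \big[ \phi_{2t}(\lambda_a) - \phi_{2t}(\lambda_a(V_J)) \big] + 4t \big( \lambda_a - \lambda_a(V') \big).$$
We sum over $a \leq r$ and use \eqref{eq:survive} with $\ell = J$, together with \eqref{eq:zeta} and \eqref{eq:Vprime}, to obtain
\begin{equation} \label{eq:W}
\E \sum_{a \leq r} \big( \lambda_a^2 - \lambda_a(W)^2 \big) \lesssim \frac{r \eta^2}{k}.
\end{equation}

\vspace{5pt}
\textit{5. The output.} Let $G = W^TAW$ and compute $G + Z$ from Lemma 4 with $m = k$. Since $W$ has dimension at most $5r$, we have $\E \|Z\|_F^2 \leq 25 r^2 \eta^2/k^2$. Let $\widehat{G}$ be a psd matrix of rank at most $r$ closest to $G + Z$, and return $\widehat{A} = W \widehat{G} W^T$. Comparing with $[G]_r$ shows that $\|G - \widehat{G}\|_F \leq \|G - [G]_r\|_F + 2\|Z\|_F$, and $\|G - [G]_r\|_F \leq \tau$ by interlacing. Hence
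\begin{align*}
\|A - \widehat{A}\|_F^2 &= \|A\|_F^2 - \|G\|_F^2 + \|G - \widehat{G}\|_F^2 \\
&\leq \tau^2 + \sum_{a \leq r} \big( \lambda_a^2 - \lambda_a(W)^2 \big) + 4 \tau \|Z\|_F + 4 \|Z\|_F^2.
\end{align*}
Taking expectations and using \eqref{eq:W}, $\tau \leq \eta$ and $r \leq k$ proves \eqref{eq:goal}.
\end{proof}

\end{document}
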